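\documentclass[runningheads]{llncs}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\bigO}{\mathcal{O}}
\newcommand{\cost}{\operatorname{cost}}

\begin{document}

\title{A Conditional Lower Bound for Airplane Refueling in Terms of Potential Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Conditional Lower Bound for Airplane Refueling}
\institute{}
\maketitle

\begin{abstract}
The airplane refueling problem asks for an order of $n$ jobs that maximizes $\sum w_j/C_j$.
Li, Hu, Luo and Cui solve it with $\bigO(n^2(\log n+K))$ arithmetic operations,
where $K$ counts the potential schedules, those that obey all pairwise dominance rules.
We show that the exponent of $K$ cannot be lowered unless exhaustive search for circuit satisfiability can be beaten by an exponential factor.
An algorithm running in time $K^{1-\varepsilon}$ times a polynomial in the input length would decide circuits with $N$ inputs and at most $N^c$ gates of unbounded fan-in, for every fixed $c<2$, in time $2^{(1-\varepsilon+o(1))N}$.
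If arithmetic has unit cost in both problems, the implication holds for all circuits of polynomial size.
The proof constructs instances, with very long numbers, in which the dominance rules check the gates of the circuit and keep $K$ from growing much beyond $2^N$.
\end{abstract}

\section{Introduction}

In the \emph{airplane refueling problem}, which goes back to a puzzle of Gamow and Stern \cite{gamow}, a fleet takes off together and shares fuel in flight.
The airplanes leave one at a time, and their order is to be chosen so that the last one has maximum range.
Li, Hu, Luo and Cui \cite{li} gave an exact algorithm whose running time is linear in the number of orders that survive the known pairwise dominance rules.
We ask whether an algorithm can be substantially faster than looking at each of these orders.

\subsubsection{Problem definition}
We use the scheduling form of the problem \cite{woeginger,vasquez}.
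Each of $n$ jobs has a processing time $p_j>0$ (the consumption rate) and a weight $w_j>0$ (the tank volume).
A schedule $S$ runs the jobs on one machine from time $0$ without idling.
Job $j$ starts at $t_j$ and completes at $C_j=t_j+p_j$.
The aim is to maximize
\[
F(S)=\sum_j w_j/C_j .
\]

\subsubsection{Dominance properties}
Which of two adjacent jobs should go first depends only on the two jobs and on the time at which the pair starts.
V\'asquez \cite{vasquez} proved that a preference which holds throughout a time interval also applies to non-adjacent jobs in that interval.
A schedule that respects all these preferences is called a \emph{potential schedule}.
We write $K$ for the number of potential schedules.
The algorithm of \cite{li} needs $\bigO(n^2(\log n+K))$ operations, and its authors propose $K$ as a rough measure of how hard an instance is.

\subsubsection{Related work}
On the approximation side, Gamzu and Segev \cite{gamzu} gave a polynomial-time approximation scheme, and Lomachenko and Enikeev \cite{greedy} proved a ratio of $1/2$ for a greedy rule.
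Gmeiner and Schulz \cite{gmeiner} related the problem to block stacking and to robust appointment scheduling.

On the exact side, Harks \cite{harks} recently proved NP-completeness by a reduction from \textsc{Partition}, answering a question of Woeginger \cite{woeginger}.
(An earlier preprint \cite{cui} claims both NP-completeness and polynomial-time solvability. We do not use it.)
The result of Harks is the closest to ours, but it leaves the exponent of $K$ open.
Indeed, meeting in the middle solves \textsc{Partition} in about the square root of the size of its search space \cite{horowitz}, so one might hope for a running time near $\sqrt K$.

Tight lower bounds for problems such as \textsc{Subset Sum} have usually rested on the Strong Exponential Time Hypothesis for $k$-SAT \cite{abboud}.
We do not use this hypothesis, because recent preprints give subexponential algorithms for $k$-SAT (see \cite{ethdead,ringcsp}).
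We start from satisfiability of general circuits, where improvements on exhaustive search are known to lead to circuit lower bounds \cite{williams}.
The new $k$-SAT algorithms do not save a fixed power of the formula size in the exponent \cite{molter}.
For the 3-CNF encoding of a circuit with $N$ inputs and $N^{c}$ gates, $c>1$, their bounds therefore exceed $2^N$.
We know of no algorithm that decides such circuits in time $2^{(1-\varepsilon)N}$ with a fixed $\varepsilon>0$.

\subsubsection{Our contribution}
We prove that any saving in the exponent of $K$ gives the same saving for circuit satisfiability (Theorem \ref{thm:lower}).
\begin{itemize}
\item Suppose arithmetic has unit cost, as in the bound of \cite{li}.
An algorithm with $K^{1-\varepsilon}n^{\bigO(1)}$ operations would decide every circuit with $N$ inputs and $m$ gates with $2^{(1-\varepsilon)N}(N+m)^{\bigO(1)}$ operations of the same kind.
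\item Suppose bit operations are counted, and let $|I|$ be the input length.
An algorithm with running time $K^{1-\varepsilon}|I|^{\bigO(1)}$ would decide circuits with at most $N^c$ gates, for any fixed $c<2$, in time $2^{(1-\varepsilon+o(1))N}$.
\item The obstacle persists when $K$ is polynomial.
On instances with $K\le n^k$, for fixed $k>1$, the algorithm of \cite{li} needs $\bigO(n^{k+2})$ operations.
Time $n^{k-\varepsilon}$ times a polynomial in the length of the numbers would again give an exponential saving for these subquadratic circuits.
\end{itemize}
The implications are unconditional, but as lower bounds they depend on the hardness of circuit satisfiability.
An unconditional bound of the second kind would imply $\mathrm P\ne\mathrm{NP}$.

The difficulty is that a reduction needs binary choices for the gates as well as for the inputs, while only the inputs may contribute substantially to $K$.
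We therefore build a chain of choices that the dominance rules can switch off.
Soon after a gate receives a wrong value, a start time leaves a narrow window, and from then on all remaining choices are forced.

Several ingredients have precedents.
Harks \cite{harks} exposes a quadratic cost in a Taylor coefficient of $F$, and uses a heavy first job and a long separator job.
Our auxiliary problem is a variant of this with many separators.
Pairs of almost equal jobs appear in the hardness proof for total tardiness \cite{du}, and packing equations into the digits of one number is classical \cite{karp}.
The new parts are the switching mechanism and the way its effect on the objective is cancelled.

\subsubsection{Organization}
Section \ref{sec:prelim} fixes the definitions and introduces the auxiliary problem.
Section \ref{sec:lemmas} builds and analyzes the chain of choices.
Section \ref{sec:reduction} encodes a circuit in the chain, and Section \ref{sec:lower} derives the lower bounds.
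Section \ref{sec:conclusions} lists what remains open.

\section{Preliminaries}
\label{sec:prelim}

\subsubsection{Dominance rule}
Following \cite{li}, let $\varphi_j(t)=w_j/(p_j(p_j+t))$.
If two adjacent jobs $i,j$ begin at time $t$, then
\begin{equation}
\label{eq:swap}
F(\cdots ij\cdots)-F(\cdots ji\cdots)=\frac{p_ip_j}{t+p_i+p_j}\bigl(\varphi_i(t)-\varphi_j(t)\bigr).
\end{equation}
For $p_i<p_j$ the ratio $\varphi_i(t)/\varphi_j(t)$ is strictly decreasing in $t$.
All our instances have distinct processing times.
In this case the rule of \cite[Corollary 1 and Lemmas 2, 3]{li} reads as follows.

\begin{definition}[Potential Schedule]
A schedule is potential if, for all jobs $i,j$ with $p_i<p_j$:
\begin{enumerate}[label=\upshape(P\arabic*),leftmargin=3em]
\item if $i$ precedes $j$, then $\varphi_i(t_i)>\varphi_j(t_i)$;
\item if $j$ precedes $i$, then $\varphi_i(t_i-p_j)\le\varphi_j(t_i-p_j)$.
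\end{enumerate}
\end{definition}

\subsubsection{Models of computation}
In the \emph{arithmetic model}, the operations $+,-,\times,/$ and comparisons of rational numbers have unit cost, and there is no rounding operation.
In the \emph{bit model}, numbers are written in binary and ordinary running time is counted.
The bound we compare against is the following. Our proofs do not depend on it.

\begin{theorem}[Li, Hu, Luo and Cui \cite{li}]
\label{thm:li}
In the arithmetic model an optimal schedule can be found with $\bigO(n^2(\log n+K))$ operations.
\end{theorem}

A \emph{circuit} has $N\ge1$ inputs and $m\ge1$ NAND gates of unbounded fan-in, one of which is the output.
A circuit with $m$ AND, OR and NOT gates, or a CNF formula with $m$ clauses of any width, can be written with $\bigO(N+m)$ such gates.

\subsubsection{Auxiliary problem}
A \emph{layout} consists of the following rational data.
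\begin{itemize}
\item Points $y_0<\dots<y_R$ in $[-1/10,1/10]$, called \emph{gaps}.
\item For $k=1,\dots,R$, a \emph{wall} $k$ between $y_{k-1}$ and $y_k$.
It has width $\Delta_k=y_k-y_{k-1}$ and an affine function $h_k$ of slope $\Delta_k$.
\item \emph{Items} $j$ with distinct sizes $a_j>0$. Item $j$ has an affine function $\ell_j$ of slope $a_j$.
\end{itemize}
We require that the walls can be removed one by one, always from an end of the row, so that the removed wall is more than twice as wide as each remaining wall.

A \emph{placement} puts each item $j$ in a gap $y(j)$.
The \emph{load} $X_k$ of wall $k$ is the total size of the items to its left, and
\[
\cost=\sum_j\ell_j(y(j))^2+\sum_k h_k(X_k)^2 .
\]
Define the \emph{threshold} $\theta(j,k)$ by $h_k(\theta(j,k))=\ell_j(y_{k-1})$.
Suppose item $j$ moves from $y_{k-1}$ to $y_k$, and the other items left of wall $k$ have total size $X$.
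Expanding the squares shows that the cost changes by
\begin{equation}
\label{eq:move}
2a_j\Delta_k\bigl(\ell_j(y_{k-1})-h_k(X)\bigr)=2a_j\Delta_k^2\bigl(\theta(j,k)-X\bigr).
\end{equation}

For small $\tau>0$ we turn a layout into an instance $I_\tau$.
Put $\bar t_k=1/(2-y_k)$. The jobs are
\[
\begin{array}{lll}
\text{a leading job:}\quad & p=\bar t_0, & w=\tau^{-2};\\
\text{wall }k: & p_k=\bar t_k-\bar t_{k-1},\quad & w_k=p_k(\bar t_k/\bar t_{k-1})(1+\tau h_k(0));\\
\text{item }j: & p_j=\tau a_j, & w_j=p_j(1+\tau\ell_j(2)).
\end{array}
\]
A schedule is \emph{ordered} if the leading job is first and the walls appear in the order $1,\dots,R$.
An ordered schedule $S$ induces a placement, whose cost we call $\cost(S)$.
The \emph{offset} $o_j$ of item $j$ is the total size of the items scheduled before $j$.
An item in gap $y_k$ thus starts at $\bar t_k+\tau o_j$.

\begin{lemma}
\label{lem:embed}
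There is an absolute constant $C$ with the following property.
Take a layout and a rational $\Gamma$ different from its minimum cost, of total encoding length $Z$, and let $0<\tau\le2^{-Z^C}$.
Then $I_\tau$ has positive weights and distinct processing times, and:
\begin{enumerate}[label=\upshape(\alph*)]
\item All optimal schedules and all potential schedules are ordered.
\item Let $S_0$ be any ordered schedule and $D=F(S_0)+\frac{\tau^2}{2}(\cost(S_0)-\Gamma)$.
The optimum of $I_\tau$ is at least $D$ if and only if the minimum cost is below $\Gamma$.
\item Let a potential schedule put item $j$ in gap $y_k$.
Then $\theta(j,k)\le o_j\le\theta(j,k+1)$, as far as these walls exist.
Moreover, $j$ precedes a larger item $j'$ if $\ell_j(y_k)>\ell_{j'}(y_k)$, and follows it if $\ell_j(y_k)<\ell_{j'}(y_k)$.
\item Two potential schedules cannot put an item in neighboring gaps with the same offset.
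\end{enumerate}
\end{lemma}

\begin{proof}
We first prove the claims for all sufficiently small $\tau$.
We have $p_k=\Delta_k\bar t_{k-1}\bar t_k$ and $1/2.1\le\bar t_k\le1/1.9$.
So a wall more than twice as wide as another is also longer, the leading job is the longest job, and all items are shorter than all walls.

(a) The leading job has the largest value of $\varphi$ at time $0$, hence at all times.
By \eqref{eq:swap} and (P1) it is first in every optimal or potential schedule.

Now set $\tau=0$ and schedule the walls alone from time $\bar t_0$.
The function $t\varphi_k(t)$ is strictly increasing and equals $1$ at $\bar t_{k-1}$.
Call a pair of adjacent walls \emph{bad} if the earlier wall has the smaller $\varphi$ at the start of the pair.
We claim that every order except $1,\dots,R$ has a bad pair.
Take an order without one.
Following the removal sequence, assume that the remaining walls $i,\dots,i'$ fill the interval $[\bar t_{i-1},\bar t_{i'}]$.
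If $i$ is the longest of them, every other remaining wall $k$ satisfies $\varphi_k<\varphi_i$ at $\bar t_{i-1}$, hence at all later times.
So $i$ comes first among them.
If $i'$ is the longest, then $\varphi_k>\varphi_{i'}$ at $\bar t_{i'-1}$, hence at all earlier times.
So $i'$ comes last.
The claim follows by induction.

A bad pair violates (P1) or (P2) strictly, and swapping it improves $F$.
In particular $1,\dots,R$ is the unique optimal order at $\tau=0$.
By continuity, (a) holds for small $\tau$.

(b) For an item $j$ and a wall $k$, direct expansion gives
\begin{align}
t\varphi_j(t)&=1+\tau\ell_j(y_k)+\bigO(\tau^2) &&\text{at } t=\bar t_k+\bigO(\tau), \label{eq:item}\\
t\varphi_k(t)&=1+\tau h_k(X)+\bigO(\tau^2) &&\text{at } t=\bar t_{k-1}+\tau X. \label{eq:wall}
\end{align}
By \eqref{eq:swap}, exchanging adjacent items changes $F$ by $\bigO(\tau^3)$.
Moving an item with offset $X$ from just before wall $k$ to just after it changes $F$ by
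$-\tau^2a_j\Delta_k(\ell_j(y_{k-1})-h_k(X))+\bigO(\tau^3)$.
These exchanges connect all ordered schedules.
Comparing with \eqref{eq:move}, we get $F(S)-D=\frac{\tau^2}{2}(\Gamma-\cost(S))+\bigO(\tau^3)$ for every ordered $S$.
Together with (a) this proves (b).

(c) Insert \eqref{eq:item} and \eqref{eq:wall} in (P1) and (P2), with $j$ as the shorter job.

(d) For gaps $y_{k-1}$ and $y_k$, rules (P1) and (P2) demand opposite inequalities between $\varphi_j$ and $\varphi_k$ at the same time $\bar t_{k-1}+\tau o_j$.

Finally, we have used only that finitely many rational functions of $\tau$ have the sign they take as $\tau\to0^+$.
Each is a sum of $\bigO(Z)$ quotients of polynomials of bounded degree, with coefficients of $Z^{\bigO(1)}$ bits.
It is therefore a quotient of integer polynomials with coefficients of absolute value at most $H=2^{Z^{\bigO(1)}}$.
By Cauchy's bound, a nonzero polynomial of this kind has no root in $(0,1/(H+1))$.
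This gives the constant $C$.
\qed
\end{proof}

\section{Technical lemmas}
\label{sec:lemmas}

This section constructs a layout whose relevant placements correspond to sign vectors.
Its parameters are an integer $M\ge12$ and rational \emph{windows} $\omega_l$ and \emph{steps} $\delta_l$ with
\begin{equation}
\label{eq:param}
(10M)^{-2M}\ge\omega_1\ge\dots\ge\omega_M>0,\qquad 0<\delta_l\le\omega_l^2 .
\end{equation}
For $z\in\{\pm1\}^M$ we write $x_l=\sum_{k\le l}z_k\delta_k$, so that $x_0=0$ and $|x_l|\le\omega_1$.
Put $\eta_l=100^{-l}$.
Every window is smaller than every $\eta_l$ by a factor of at least $M^{2M}$, and we use this without further mention.

\subsection{A chain of binary choices}

Let $v_0=1$, let $u_l=\omega_l^2v_{l-1}$ and $v_l=\omega_l^2u_l$ for $1\le l\le M$, and let $u_{M+1}=v_{M+1}=0$.
The gaps are
\[
-u_1<\dots<-u_M<0<v_M<\dots<v_1 .
\]
There are $M$ \emph{levels}, each with two walls and three items.
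We say \emph{deeper than $l$} for ``of a level greater than $l$''.
Wall $G_l$ lies between $-u_l$ and $-u_{l+1}$, and wall $H_l$ lies between $v_{l+1}$ and $v_l$.
The walls can be removed in the order $G_1,H_1,G_2,H_2,\dots$, as a layout requires.

The items of level $l$ are a \emph{switch} $c_l$ and two \emph{twins} $e_l^-,e_l^+$. Their functions are
\begin{gather*}
\ell_{c_l}(y)=y-\eta_l\Bigl(y+\frac{u_l}2\Bigr),\qquad
\ell_{e_l^\pm}(y)=g_l(y)\pm\delta_l(y-\sigma_l),\\
\text{where}\quad g_l(y)=y-\frac{\eta_l}{10}\Bigl(y-\frac{v_l}2\Bigr).
\end{gather*}
The number $\sigma_l\in(0,v_l)$ will be fixed in Lemma \ref{lem:regular}.
With $d_l=1-\eta_l/10$, the sizes are $1-\eta_l$ and $d_l\pm\delta_l$.
They lie in $[0.99,1)$ and increase along $c_1,e_1^-,e_1^+,c_2,\dots$.
Let $A_l=\sum_{k\le l}(1-\eta_k+d_k)$, and let $T_l$ be the total size of the items deeper than $l$.
The wall functions are determined by their slopes and by
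\[
h_{G_l}(A_{l-1}+\omega_l)=\ell_{c_l}(-u_l),\qquad
h_{H_l}(A_l+T_l-\omega_l)=g_l(v_{l+1}).
\]
They do not depend on the $\sigma_k$.

The \emph{left gaps} of $c_l$ are $-u_1,\dots,-u_l$, and those of $e_l^\pm$ are $-u_1,\dots,-u_{l+1}$.
The \emph{right gaps} of all three items are $v_l,\dots,v_1$.

\begin{lemma}
\label{lem:est}
For every level $l$ and every $X\in[0,3M]$:
\begin{enumerate}[label=\upshape(\alph*)]
\item $|h_{G_l}(X)|\le4Mu_l$ and $|h_{H_l}(X)|\le4Mv_l$.
\item $\theta(j,G_l)-(A_{l-1}+\omega_l)$ is $0$ for $j=c_l$ and lies in $[-\eta_l,-\eta_l/3]$ for every larger item $j$.
\item $\theta(j,H_l)-(A_l+T_l-\omega_l)$ lies in $[-2\delta_l,2\delta_l]$ for $j=e_l^\pm$ and in $[-0.06\eta_l,0]$ for every item $j$ deeper than $l$.
\item Let wall $k$ have left end $y$.
If $k$ is $H_l$ or deeper than $l$, then $-u_l\le\ell_{c_l}(y)-h_k(X)<0$.
If $k$ is deeper than $l$, then $0<\ell_{e_l^\pm}(y)-h_k(X)\le v_l$.
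\item If item $j'$ is larger than item $j$, then $\ell_j>\ell_{j'}$ at the left gaps of $j$ and $\ell_j<\ell_{j'}$ at the right gaps of $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Both the defining value and the slope of $h_{G_l}$ are at most $u_l$ in absolute value.
Those of $h_{H_l}$ are at most $v_l$.

For the other parts write $\lambda_j(y)=\ell_j(y)-y$.
Note that $u_{l+1}\le\omega_l^2v_l$, and that
\begin{equation}
\label{eq:deep}
|\lambda_j(y)|\le\frac{\eta_l}{100}(|y|+u_{l+1})\qquad\text{for $j$ deeper than $l$.}
\end{equation}

(b) The difference equals $(\lambda_j(-u_l)-\eta_lu_l/2)/(u_l-u_{l+1})$.
Every item $j$ larger than $c_l$ has $|\lambda_j(-u_l)|\le0.11\eta_lu_l$.

(c) The difference equals $(\ell_j(v_{l+1})-g_l(v_{l+1}))/(v_l-v_{l+1})$.
For a twin of level $l$ the numerator is at most $\delta_lv_l$ in absolute value.
For a deeper item it is within $u_{l+1}$ of $-\eta_lv_l/20$, by \eqref{eq:deep}.

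(d) Here $|y|\le u_{l+1}$.
In the first case $\ell_{c_l}(y)$ is within $u_{l+1}$ of $-\eta_lu_l/2$, while $|h_k(X)|\le4M\omega_l^2u_l$ by (a).
In the second case $\ell_{e_l^\pm}(y)$ is within $3\omega_l^2v_l$ of $\eta_lv_l/20$, while $|h_k(X)|\le4M\omega_l^2v_l$.

(e) Let $j$ have level $l$.
Since $\ell_j-\ell_{j'}$ is decreasing, it suffices to check the last left gap of $j$ and the gap $v_l$.
For $j=c_l$, the claim at $-u_l$ follows from (b), and $\lambda_{c_l}(v_l)\le-\eta_lu_l/2<-v_l\le\lambda_{j'}(v_l)$.
If $j$ is a twin, then $\lambda_j(-u_{l+1})\ge\eta_lv_l/25$ and $\lambda_j(v_l)\le-\eta_lv_l/25$.
By \eqref{eq:deep}, a deeper item has $|\lambda_{j'}|\le\eta_lv_l/50$ at both points.
The two twins cross at $\sigma_l\in(0,v_l)$.
\qed
\end{proof}

The \emph{regular placement} of $z\in\{\pm1\}^M$ puts $c_l$ at $-u_l$, $e_l^{z_l}$ at $-u_{l+1}$ and $e_l^{-z_l}$ at $v_l$.
From left to right it reads
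\[
c_1\,G_1\,e_1^{z_1}\;c_2\,G_2\,e_2^{z_2}\cdots c_M\,G_M\,e_M^{z_M}\;H_M\,e_M^{-z_M}\cdots H_2\,e_2^{-z_2}\;H_1\,e_1^{-z_1}.
\]
Let $\kappa_l=\Delta_{H_l}^2+\Delta_{G_{l+1}}^2$, without the second term for $l=M$.
Then $\kappa_l$ is within $1\%$ of $v_l^2=(\omega_1\cdots\omega_l)^8$.
Put
\[
Q_l(z)=\sum_{k\le l}\kappa_kx_k^2 .
\]

\begin{lemma}
\label{lem:regular}
The numbers $\sigma_l\in(0,v_l)$ can be chosen, each by solving one linear equation, so that the regular placement of $z$ costs $\Gamma_0+Q_M(z)$ with $\Gamma_0$ independent of $z$.
\end{lemma}

\begin{proof}
The load of $G_l$ is $\bar X_{G_l}+x_{l-1}$ with $\bar X_{G_l}=A_{l-1}+1-\eta_l$.
The load of $H_l$ is $\bar X_{H_l}+x_l$ with $\bar X_{H_l}=A_l+T_l$.
Expanding the squares, the cost is a constant plus $Q_M(z)+\sum_l2z_l\delta_l\psi_l(\sigma_l)$, where
\[
\psi_l(\sigma)=g_l(-u_{l+1})(-u_{l+1}-\sigma)-g_l(v_l)(v_l-\sigma)+\sum_k\Delta_kh_k(\bar X_k)
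\]
and $k$ runs over $H_l$ and the walls deeper than $l$.
We have $h_{H_l}(\bar X_{H_l})=g_l(v_{l+1})+\omega_l(v_l-v_{l+1})$.

Let $\sigma\in[0,v_l]$.
By Lemma \ref{lem:est}(a), the deeper walls contribute at most $8Mu_{l+1}^2\le u_{l+1}v_l$ in absolute value.
Replacing $u_{l+1}$ and $v_{l+1}$ by $0$ changes the first term and the term of $H_l$ by at most $2u_{l+1}v_l$ each.
After this replacement the terms with $g_l(0)$ cancel, and we obtain
\[
\bigl|\psi_l(\sigma)-\bigl(\omega_lv_l^2-d_lv_l(v_l-\sigma)\bigr)\bigr|\le5\omega_l^2v_l^2 .
\]
Hence $\psi_l(0)<0<\psi_l(v_l)$, and we take for $\sigma_l$ the root of the affine function $\psi_l$.
\qed
\end{proof}

\subsection{Placements of minimum cost}

Call a placement \emph{$l$-regular} if the items of levels $1,\dots,l$ are placed as in a regular placement and all deeper items lie in $[-u_{l+1},v_{l+1}]$.
It then determines signs $z_1,\dots,z_l$.
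Every placement is $0$-regular.

\begin{lemma}
\label{lem:opt}
{\upshape(a)} If a placement of minimum cost is $(l-1)$-regular and $|x_{l-1}|\le\omega_l/4$, then it is $l$-regular.

{\upshape(b)} For $l<M$, an $l$-regular placement costs at least $\Gamma_0+Q_l(z)-\omega_{l+1}$.
\end{lemma}

\begin{proof}
(a) We evaluate moves of single items by \eqref{eq:move} and Lemma \ref{lem:est}.
The items of earlier levels contribute $A_{l-1}+x_{l-1}$ to the load of every wall of level $l$ or deeper.

\emph{The gap $-u_l$.}
An item $j$ larger than $c_l$ has $\theta(j,G_l)<A_{l-1}+x_{l-1}$.
It is not at $-u_l$, since moving it across $G_l$ would lower the cost.
Suppose $c_l$ is not at $-u_l$ either, and move it there.
Crossing $H_l$ and deeper walls raises the cost by at most $2u_l(v_l+u_{l+1})\le4\omega_l^2u_l^2$.
Crossing $G_l$ lowers it by $2a_{c_l}\Delta_{G_l}^2(\omega_l-x_{l-1})\ge\omega_lu_l^2$.
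This contradicts minimality, so $c_l$ is at $-u_l$.

\emph{The gap $v_l$.}
If this gap is empty, the load of $H_l$ is $X^*=A_l+T_l+x_{l-1}+d_l$.
An item $j$ deeper than $l$ has $a_j\ge d_l+0.09\eta_l$, so $X^*-a_j<\theta(j,H_l)$.
It is not at $v_l$, since moving it left would lower the cost.
For the same reason the twins of level $l$ are not both at $v_l$, as $X^*-2d_l<\theta(e_l^\pm,H_l)$.
Suppose the gap is empty, and move a twin of level $l$ there.
Crossing deeper walls raises the cost by at most $2v_l(u_{l+1}+v_{l+1})\le4\omega_l^2v_l^2$.
At $H_l$ we have $X-\theta\ge\omega_l-|x_{l-1}|-3\delta_l\ge0.7\omega_l$ in \eqref{eq:move}, so the cost falls by at least $\omega_lv_l^2$.
Hence $v_l$ holds exactly one twin of level $l$ and nothing else.

The other twin is at $-u_{l+1}$, because by Lemma \ref{lem:est}(d) moving it left across a deeper wall lowers the cost.

(b) Extend $z_1,\dots,z_l$ arbitrarily and compare with the resulting regular placement.
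The cost terms of levels $1,\dots,l$ agree.
The deeper terms are nonnegative in the given placement.
In the regular one they add up to at most $5M(4Mu_{l+1})^2\le\omega_{l+1}$.
Now apply Lemma \ref{lem:regular} and $Q_M\ge Q_l$.
\qed
\end{proof}

\subsection{The number of potential schedules}

A sign sequence $(z_1,\dots,z_l)$ with $0\le l\le M$ is \emph{live} if $|x_{k-1}|\le3\omega_k$ for all $1\le k\le l$.
The next lemma is the switching mechanism: the branching stops once a partial sum leaves its window.

\begin{lemma}
\label{lem:count}
For $\tau$ as in Lemma \ref{lem:embed}, the number of potential schedules of $I_\tau$ is at most twice the number of live sequences.
\end{lemma}

\begin{proof}
\emph{A potential schedule is determined by the side of each item.}
By Lemma \ref{lem:est}(d), $\theta(c_l,k)<0$ if $k$ is $H_l$ or deeper than $l$, and $\theta(e_l^\pm,k)>3M$ if $k$ is deeper than $l$.
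Offsets lie in $[0,3M]$.
So by Lemma \ref{lem:embed}(c), each item is in one of its left gaps or in one of its right gaps.
We call it \emph{left} or \emph{right} accordingly.
By Lemmas \ref{lem:embed}(c) and \ref{lem:est}(e), a left item precedes all larger items and a right item follows all larger items.
The set of right items therefore determines the order of the items and their offsets.

It also determines their gaps.
By Lemma \ref{lem:est}(b,c), $\theta(j,G_k)$ is within $0.1$ of $2k-2$ if $j$ is $c_k$ or larger, and $\theta(j,H_k)$ is within $0.1$ of $3M-k$ if $j$ is larger than $c_k$.
Thus the thresholds of $j$ increase strictly along the walls between its left gaps, and along the walls between its right gaps.
By Lemma \ref{lem:embed}(c), two gaps on the same side that admit the same offset are neighbors, and Lemma \ref{lem:embed}(d) excludes this.

\emph{Two rules.}
Let $E_l$ be the total size of the left items of levels $1,\dots,l$, minus $A_l$.
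Then $E_0=0$ and
\[
E_l=E_{l-1}+d_l-(\text{total size of the right items of level }l).
\]
We claim:
\begin{enumerate}[label=(R\arabic*),leftmargin=3em]
\item if $c_l$ is left, then $E_{l-1}\le\omega_l$;
\item if a twin of level $l$ is right, then $E_l\ge-2\omega_l$.
\end{enumerate}
In (R1) the offset of $c_l$ is $A_{l-1}+E_{l-1}$.
It is at most $\theta(c_l,G_k)$ for some $k\le l$, hence at most $\theta(c_l,G_l)=A_{l-1}+\omega_l$.
In (R2) let $j$ be the largest right item of level $l$.
Its offset is $A_l+E_l+T_l$.
This is at least $\theta(j,H_k)$ for some $k\le l$, hence at least $\theta(j,H_l)\ge A_l+T_l-2\omega_l$.

\emph{Freezing.}
Call level $l$ \emph{frozen} if $\omega_l<E_{l-1}<1-\eta_l-3\omega_l$.
Then $c_l$ is right by (R1).
If a twin were also right, we would have $E_l\le E_{l-1}-(1-\eta_l)+\delta_l<-2\omega_l$, against (R2).
So $c_l$ is the only right item of its level, and $E_l=E_{l-1}+0.9\eta_l$.
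It follows that level $l+1$ is frozen too.
Thus from a frozen level on, all sides are determined.

\emph{Counting.}
Take the largest $l$ such that in each level $k\le l$ the only right item is a twin, say $e_k^{-z_k}$.
Then $E_k=x_k$ for $k\le l$.
Rules (R1) and (R2) give $-2\omega_k-\delta_k\le x_{k-1}\le\omega_k$, so $(z_1,\dots,z_l)$ is live.
If $l=M$, this sequence determines the schedule.

Otherwise consider level $l+1$.
Two or more right items would include a twin and give $E_{l+1}<-1/2$, against (R2).
So the set of its right items is $\{c_{l+1}\}$ or empty.
Accordingly $E_{l+1}$ is $x_l+0.9\eta_{l+1}$ or $x_l+1-0.1\eta_{l+1}$.
Since $|x_l|\le\omega_1$, level $l+2$, if it exists, is frozen in both cases.
Hence each live sequence accounts for at most two potential schedules.
\qed
\end{proof}

\section{Reduction}
\label{sec:reduction}

We now choose the windows and steps so that the live sequences are essentially the computations of a circuit.
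The parameter $b$ below trades the number of potential schedules against the length of the numbers.

\begin{theorem}
\label{thm:reduction}
Given a circuit with $N$ inputs and $m$ gates, and an integer $b\ge1$, one can construct an instance with $n=\bigO(N+m\log(N+m))$ jobs and positive integer data, and a rational $D$, such that:
\begin{enumerate}
\item the optimum is at least $D$ if and only if the circuit is satisfiable;
\item $K\le n^2\,2^{N+3b}$.
\end{enumerate}
The construction takes $n^{\bigO(1)}$ operations in the arithmetic model and time $n^{\bigO(\lceil n/b\rceil)}$ in the bit model.
\end{theorem}

\subsection{Encoding a circuit}

\subsubsection{Equations}
Let $r=\lceil\log_2(N+m)\rceil$ and $V=N+1+m(r+1)$. Then $V\ge4$ and $2^r\le2V$.
We use variables $\zeta_1,\dots,\zeta_V\in\{\pm1\}$ and regard a variable as true if it equals $\zeta_1$.
After $\zeta_1$ come the $N$ inputs, and then $r+1$ variables for each gate, in topological order.
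A gate has a variable $\zeta'$ for its value and auxiliary variables $\zeta'_0,\dots,\zeta'_{r-1}$.
If it reads the variables $\zeta_i$, $i\in U$, it receives the equation
\begin{equation}
\label{eq:gate}
\sum_{i\in U}\zeta_i+2^r\zeta'-\sum_{k<r}2^k\zeta'_k-(|U|-1)\zeta_1=0 .
\end{equation}
In terms of truth values $[\,\cdot\,]\in\{0,1\}$, this says that $2^r[\zeta']-\sum_k2^k[\zeta'_k]$ is the number of false arguments of the gate.
That number lies in $[0,2^r]$.
So \eqref{eq:gate} determines the gate's $r+1$ variables from the earlier ones, and $\zeta'$ is the NAND of the arguments.
One more equation, $\zeta'-\zeta_1=0$ for the output gate, makes the system solvable exactly when the circuit is satisfiable.

Split the variables into $L=\lceil V/b\rceil$ consecutive \emph{stages} of at most $b$ variables.
Assign each equation to the stage of its last variable.
There are at most $V$ equations, and in each the absolute values of the coefficients add up to at most $8V$.
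Multiply the left sides in stage $s$ by $1,10V,(10V)^2,\dots$ and add them.
This gives an integer linear form $\Lambda_s$ in the variables of stages $1,\dots,s$.
It vanishes at a sign vector exactly when all equations of stage $s$ hold.
The absolute values of its coefficients add up to at most $(10V)^V$.

\subsubsection{Windows}
Let $M=3V$. Variable $i$ owns levels $3i-2,3i-1,3i$, which belong to its stage.
Put
\[
\rho_1=(10M)^{-2M},\qquad \rho_{s+1}=\rho_s^{50M},\qquad \gamma_s=\rho_s^{16M},
\]
and let $\omega_l=\rho_s$ for all levels $l$ of stage $s$.
This fixes the $\kappa_l$. Let $\mu_l=\kappa_1+\dots+\kappa_l\le1$.

Define $\xi_i$ by $\sum_{s\le L}\gamma_s\Lambda_s(\zeta)=\sum_i\xi_i\zeta_i$, and let $Y_i=\sum_{k\le i}\xi_k\zeta_k$.
The coefficients of all forms $\gamma_{s'}\Lambda_{s'}$ with $s'\ge s$ have total absolute value at most $\gamma_s/\rho_s$.
So if variable $i$ is in stage $s$, then $|\xi_i|\le\gamma_s/\rho_s$.
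If moreover the equations of all earlier stages hold, then
\begin{equation}
\label{eq:partial}
|Y_{i-1}|\le\gamma_s/\rho_s,\qquad
|Y_i-\gamma_s\Lambda_s(\zeta)|\le\gamma_s/2\quad\text{if $i$ is last in stage $s$.}
\end{equation}

\subsubsection{Steps}
The cost $Q_M$ contains the square of every partial sum, whereas we want only $Y_V^2$ to matter.
The three levels of a variable serve to cancel the other squares.
For variable $i$ in stage $s$, write $l=3i-3$ and $\rho=\rho_s$, and set
\begin{gather*}
\beta_i=\rho^{10i},\qquad \alpha_i=(\kappa_{l+2}\beta_i+\mu_l\xi_i)/\kappa_{l+1},\\
\delta_{l+1}=\alpha_i+\xi_i,\qquad \delta_{l+2}=\alpha_i+\beta_i,\qquad \delta_{l+3}=\beta_i,\\
q_i=\mu_l\xi_i^2+\kappa_{l+1}\alpha_i^2+\kappa_{l+2}\beta_i^2 .
\end{gather*}
Let $q=\sum_iq_i$.
In stage $s$ each $\kappa_k$ is at least $\rho^{8M}/2$, and the ratio $\kappa_{k+1}/\kappa_k$ of consecutive ones lies in $[\rho^8/2,2\rho^8]$.
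With $i\le M/3$ and $|\xi_i|\le\rho^{16M-1}$ this yields
\begin{equation}
\label{eq:sizes}
\frac{\rho^8}3\le\frac{\alpha_i}{\beta_i}\le3\rho^8,\qquad
\alpha_i\ge\rho^{5M},\qquad
\kappa_{l+3}\beta_i^2\ge\rho^{15M},\qquad
q_i\le2\kappa_{l+2}\beta_i^2 .
\end{equation}
In particular the three steps lie in $(0,2\beta_i]$, so \eqref{eq:param} holds.
Also $\beta_k\le\rho^{10}\beta_i$ for $k>i$, and $\beta_k\le\rho_{s+1}^{10}$ for $k$ in a later stage. Hence
\begin{equation}
\label{eq:tail}
\sum_{k>i}q_k\le\frac{\kappa_{l+3}\beta_i^2}{100},\qquad
\sum_{k>i}q_k\le\rho_{s+1}\quad\text{if $i$ is last in stage $s$.}
\end{equation}

\subsection{Analysis of the reduction}

For $z\in\{\pm1\}^M$ put $\zeta_i=z_{3i-2}$.
Variable $i$ is \emph{consistent} if its three signs are $(\zeta_i,-\zeta_i,\zeta_i)$.
A stage is \emph{correct} if its variables are consistent and its equations hold.
Let $l_s$ be the last level of stage $s$.
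We need two lemmas before proving Theorem \ref{thm:reduction}.

\begin{lemma}
\label{lem:identity}
If variables $1,\dots,i$ are consistent, then $x_{3i}=Y_i$ and
\[
Q_{3i}(z)=\mu_{3i}Y_i^2+q_1+\dots+q_i .
\]
\end{lemma}

\begin{proof}
We use induction on $i$, the case $i=0$ being trivial.
With $l=3i-3$, the sums $x_l,x_{l+1},x_{l+2},x_{l+3}$ are $Y_i-\zeta_i\xi_i$, $Y_i+\zeta_i\alpha_i$, $Y_i-\zeta_i\beta_i$ and $Y_i$.
Therefore
\[
\mu_lx_l^2+\sum_{k=1}^3\kappa_{l+k}x_{l+k}^2
=\mu_{l+3}Y_i^2+q_i+2\zeta_iY_i(\kappa_{l+1}\alpha_i-\kappa_{l+2}\beta_i-\mu_l\xi_i).
\]
The last bracket vanishes by the choice of $\alpha_i$.
\qed
\end{proof}

The next lemma shows that the first mistake is both visible to the next window and expensive.

\begin{lemma}
\label{lem:stage}
Suppose all stages before $s$ are correct.
\begin{enumerate}[label=\upshape(\alph*)]
\item Every level $l$ of stage $s$ satisfies $|x_{l-1}|\le\omega_l/4$.
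\item If stage $s$ is not correct, then $|x_{l_s}|\ge\gamma_s/2$ and $Q_{l_s}(z)\ge q+\rho_s^{40M}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\rho=\rho_s$ and $\gamma=\gamma_s$.
By Lemma \ref{lem:identity} and \eqref{eq:partial}, the partial sum at the start of the stage has absolute value at most $\gamma/\rho$.
The steps of the stage add at most $M\rho^2$. This proves (a).
For (b) there are two cases.

\emph{Case 1: all variables of the stage are consistent.}
Then $\Lambda_s(\zeta)$ is a nonzero integer, and $|x_{l_s}|\ge\gamma/2$ by \eqref{eq:partial}.
Since $\mu_{l_s}\ge\kappa_1\ge\rho^8/2$, Lemma \ref{lem:identity} and \eqref{eq:tail} give
\[
Q_{l_s}(z)\ge q-\rho^{50M}+\rho^{32M+8}/8\ge q+\rho^{40M}.
\]

\emph{Case 2: some variable of the stage is inconsistent.}
Let $i$ be the first one, let $l=3i-3$, and let $(\zeta_i,z',z'')$ be its signs.
Put $\nu=2\gamma/\rho\ge|x_l|+|\xi_i|$.
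The sums $x_{l+1},x_{l+2},x_{l+3}$ are within $\nu$ of
\[
\zeta_i\alpha_i,\qquad (\zeta_i+z')\alpha_i+z'\beta_i,\qquad (\zeta_i+z')\alpha_i+(z'+z'')\beta_i .
\]
If $z'=\zeta_i$, the second number has absolute value $\beta_i+2\alpha_i$ and the third at least $2\alpha_i$.
Otherwise $z'=z''=-\zeta_i$, and these absolute values are $\beta_i$ and $2\beta_i$.
All later steps add up to at most $2M\rho^{10}\beta_i\le\alpha_i/2$.
So $|x_{l_s}|\ge\alpha_i\ge\gamma$.

The three numbers have absolute value at most $1$, so the errors lower each square by at most $2\nu$. Hence
\[
\sum_{k=1}^3\kappa_{l+k}x_{l+k}^2\ \ge\ q_i-\mu_l\xi_i^2+\min\{4\kappa_{l+2}\alpha_i\beta_i,\,4\kappa_{l+3}\beta_i^2\}-2\nu .
\]
By \eqref{eq:sizes} the minimum is at least $\frac23\kappa_{l+3}\beta_i^2$.
Also $\mu_l\xi_i^2\le\nu$, and $Q_l(z)\ge q_1+\dots+q_{i-1}$ by Lemma \ref{lem:identity}.
With \eqref{eq:sizes} and \eqref{eq:tail} we conclude that
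\[
Q_{l_s}(z)\ge Q_{l+3}(z)\ge q+\Bigl(\frac23-\frac1{100}\Bigr)\rho^{15M}-6\rho^{16M-1}\ge q+\rho^{40M}.
\]
This completes the proof.
\qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:reduction}]
Take the layout of Section \ref{sec:lemmas} with these windows and steps, and put $\Gamma=\Gamma_0+q+\rho_L^{40M}/4$.
We use the instance $I_\tau$ and the number $D$ of Lemma \ref{lem:embed}.
The instance has $n=5M+1=15V+1$ jobs.

\emph{Correctness.}
If the circuit is satisfiable, some $z$ makes all stages correct.
Then $Y_V=0$, and by Lemmas \ref{lem:regular} and \ref{lem:identity} the regular placement of $z$ costs $\Gamma_0+q<\Gamma$.

Now let the circuit be unsatisfiable, and take a placement of minimum cost.
Suppose it is regular through stage $s-1$ and these stages are correct, which is vacuous for $s=1$.
By Lemmas \ref{lem:stage}(a) and \ref{lem:opt}(a), applied level by level, it is $l_s$-regular.
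Not all stages can be correct, so in this way we reach a first incorrect stage $s$.
By Lemma \ref{lem:stage}(b) and Lemma \ref{lem:opt}(b), or Lemma \ref{lem:regular} if $s=L$, the cost is at least
\[
\Gamma_0+q+\rho_s^{40M}-\rho_{s+1}>\Gamma .
\]
So the minimum cost never equals $\Gamma$, and Lemma \ref{lem:embed}(b) gives the first claim.

\emph{Number of potential schedules.}
Consider a live sequence that ends in stage $s$.
All earlier stages are correct.
Otherwise the first incorrect stage $s'$ would have $|x_{l_{s'}}|\ge\gamma_{s'}/2>3\rho_{s'+1}$ by Lemma \ref{lem:stage}(b), and the sequence would not be live.
By \eqref{eq:gate}, the signs in these correct stages are determined by $\zeta_1$, the inputs, and at most $r$ variables of one unfinished gate.
At most $3b$ further signs follow.
So there are at most $2^{N+1+r+3b}$ live sequences of each length, and Lemma \ref{lem:count} gives
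\[
K\le2(M+1)\,2^{N+1+r+3b}\le8V(3V+1)\,2^{N+3b}\le n^2\,2^{N+3b}.
\]

\emph{Running time.}
The numbers $\rho_s$ have $n^{\bigO(L)}$ bits.
The layout and $\Gamma$ arise from them and from integers of $n^{\bigO(1)}$ bits by a bounded number of rounds of quotients and of sums and products with $n^{\bigO(1)}$ terms.
So $Z=n^{\bigO(L)}$ in Lemma \ref{lem:embed}, and a suitable $\tau$ with $n^{\bigO(L)}$ bits results from squaring $1/2$ a total of $\bigO(L\log n)$ times.
Altogether we perform $n^{\bigO(1)}$ operations on numbers of $n^{\bigO(L)}$ bits, keeping numerators and denominators separately.
Finally, multiply all processing times and weights by a common denominator.
This changes neither $F$ nor the set of potential schedules.
\qed
\end{proof}

\section{Lower bounds}
\label{sec:lower}

Two choices of $b$ turn Theorem \ref{thm:reduction} into the statements announced in the introduction.
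To solve an instance means to return an optimal schedule.

\begin{theorem}
\label{thm:lower}
Let $0<\varepsilon<1$, and consider instances with positive integer data.
\begin{enumerate}[label=\upshape(\alph*)]
\item Suppose airplane refueling can be solved with $K^{1-\varepsilon}n^{\bigO(1)}$ operations in the arithmetic model.
Then satisfiability of circuits with $N$ inputs and $m$ gates can be decided with $2^{(1-\varepsilon)N}(N+m)^{\bigO(1)}$ operations in that model.
\item Suppose it can be solved in time $K^{1-\varepsilon}|I|^{\bigO(1)}$ in the bit model.
Then for every fixed $c<2$, satisfiability of circuits with $m\le N^c$ can be decided in time $2^{(1-\varepsilon+o(1))N}$.
\item Fix $k\ge1+\varepsilon$.
Suppose instances with $K\le n^k$ and numbers of at most $B$ bits can be solved in time $n^{k-\varepsilon}B^{\bigO(1)}$ in the bit model.
Then for every fixed $c<2$, satisfiability of circuits with $m\le N^c$ can be decided in time $2^{(1-\varepsilon/k+o(1))N}$.
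\end{enumerate}
\end{theorem}

\begin{proof}
In each part we build the instance of Theorem \ref{thm:reduction}, find an optimal schedule, and compare its value with $D$.

(a) Take $b=1$. Then $K\le8n^22^N$, and $n$ is polynomial in $N+m$.

(b) We may assume $c\ge1$, so that $n=\bigO(N^c\log N)$.
Since $n$ does not depend on $b$, we can take $b=\lceil\sqrt n\,\rceil=o(N)$.
Then $K\le2^{N+o(N)}$.
The construction time and $|I|$ are at most $2^{\bigO(\sqrt n\log n)}=2^{o(N)}$.

(c) Take the instance of (b), and let $P$ be its total processing time.
Add jobs of weight $1$ and processing times $P+1,P+2,\dots$ until the number of jobs is
\[
n'=\max\bigl\{n,\lceil(n^22^{N+3b})^{1/k}\rceil\bigr\}=2^{N/k+o(N)} .
\]
For an added job $j$ and any shorter job $i$ we have $\varphi_i>\varphi_j$ at all times.
By (P2) and \eqref{eq:swap}, the added jobs come last, in increasing order, in every potential schedule and in every optimal schedule.
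So the new instance has $K\le(n')^k$, and its optimal schedules begin with optimal schedules of the old one.
Its numbers have $2^{o(N)}$ bits.
As $k-\varepsilon\ge1$, building and solving it takes time $(n')^{k-\varepsilon}2^{o(N)}$.
\qed
\end{proof}

Parts (a) and (b) complement each other.
Part (a) covers all circuits and uses the model of Theorem \ref{thm:li}.
However, its numbers have exponentially many bits, so it does not yield a fast algorithm in the bit model.
The power of unit-cost arithmetic is also poorly understood, and there is conditional evidence that it is considerable \cite{burgisser}.
Part (b) is free of this concern, at the price of the bound on the number of gates.

\section{Conclusions}
\label{sec:conclusions}

The dominance rules of the airplane refueling problem can check the computation of a Boolean circuit.
As a result, the exponent of $K$ in the bound of Li, Hu, Luo and Cui is optimal unless exhaustive search can be beaten exponentially, for all polynomial-size circuits in the arithmetic model and for subquadratic circuits in the bit model.
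This applies to every exact algorithm, whether it uses stronger pruning, dynamic programming or meeting in the middle.

Three questions remain.
First, each stage of our construction multiplies the length of the numbers, and this is what confines the bit-model result to subquadratic circuits.
We do not know whether it can be avoided.
Second, for $K\le n^k$ there is a gap of about $n^2$ between Theorems \ref{thm:li} and \ref{thm:lower}.
Third, our instances need long numbers, so the results say nothing about instances with small processing times, such as those in the experiments of \cite{li}.

\end{document}
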